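# A One-Step Proof of Saddle Avoidance for Stochastic Plug-and-Play Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic generative plug-and-play (SGPnP) reconstruction adds noise to the input of a denoiser at every iteration. Park et al. showed that this noise makes the iterates avoid strict saddle points with high probability. Their proof invokes a general theorem on stochastic gradient descent, which rests on a long analysis of trajectories near a saddle. We give a short, self-contained proof that examines a single iteration. The idea is to write the usual descent inequality for the objective composed with its own gradient flow. This composition suppresses positive curvature and retains negative curvature, so the noise itself produces descent at a saddle. Summing the inequality proves the theorem, and shows that every sufficiently small constant step size works.

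## 1. Introduction

Plug-and-play (PnP) methods reconstruct an image by combining a measurement model with a denoiser that serves as the prior [1]. With a learned prior, the underlying objective is generally nonconvex. A small gradient then leaves open the possibility that the algorithm has stalled at a saddle point.

Park et al. [2] addressed this possibility for SGPnP. Their main result [2, Theorem 1] is that, for a suitable step-size schedule and number of iterations, strict saddles are avoided with probability at least $1-\delta$. Their proof checks the hypotheses of a theorem of Daneshmand et al. [3], and the difficulty lies in that theorem. Its proof alternates large and small steps and separates several regimes of gradient and curvature. It then plays an upper bound on the distance traveled from a saddle against an exponentially growing lower bound.

We show that no such trajectory analysis is needed. The contributions are the following.

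- **A one-step proof.** We derive the theorem of [2] from one descent inequality that holds at every point. The only outside tools are textbook facts about differential equations and expectations. Appendix A contains the entire proof.

- **A stronger conclusion.** The proof covers all small constant step sizes and allows unbounded noise. For slowly decaying steps, it also rules out convergence to a strict saddle almost surely.

- **A supplementary rate.** The theorem of [2] states no rate, but [3] supplies a polynomial one. Appendix B recovers that rate by a separate short argument, which the main proof does not use.

## 2. Background

**The SGPnP Iteration.** Let $g$ be a data-fidelity term on $\mathbb R^d$, let $p$ be a prior density, and fix $\sigma>0$. Write $p_\sigma$ for the convolution of $p$ with $\mathcal N(0,\sigma^2I)$. Given a denoiser $\mathsf D$ and $n\sim\mathcal N(0,I)$, set, as in [2, 4],

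$$
h_\sigma(x)=-\mathbb E\log p_\sigma(x+\sigma n),\qquad U(x,n)=\sigma^{-2}\big(x-\mathsf D(x+\sigma n)\big).
$$

The objective is $f=g+h_\sigma$. From a fixed $x_0$, the iteration analyzed in [2] is

$$
x_{k+1}=x_k-\gamma_k\big(\nabla g(x_k)+U(x_k,n_k)\big),\tag{1}
$$

with deterministic steps $\gamma_k>0$ and independent copies $n_k$ of $n$. Its centered noise is $w(x,n)=U(x,n)-\mathbb E\,U(x,n)$.

**Saddle Escape by Stochastic Gradients.** Early finite-time guarantees used noise in every direction [5, 6]. Daneshmand et al. [3] required noise only along the direction of most negative curvature. Their method was later adapted to preconditioning [7] and momentum [8]. Vlaski and Sayed [9] treated constant steps under further conditions on the noise covariance. Each of these proofs follows the iterates over a long window that begins near a saddle.

**Descent Inequalities.** First-order guarantees are much easier. One bounds the expected change of $f$ in one step, sums over the steps, and returns a random iterate [10]. Our proof has this form, with a different function in place of $f$.

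## 3. Proposed Method

Write $H(x)=\nabla^2f(x)$, and measure negative curvature by

$$
\lambda(x)=\max\{0,-\lambda_{\min}(H(x))\}.
$$

**Why the Objective Does Not Suffice.** At a critical point, a stochastic gradient step of size $\gamma$ changes $f$ by about $\frac{\gamma^2}{2}\mathbb E[w^\top Hw]$ in expectation. This can be positive at a strict saddle, because the positive eigenvalues of $H$ may outweigh the negative ones.

**The Objective After Gradient Flow.** Let $\varphi_t$ be the gradient flow of $f$, defined by $\partial_t\varphi_t(x)=-\nabla f(\varphi_t(x))$ and $\varphi_0(x)=x$. For $T>0$, define

$$
F(x)=f(\varphi_T(x)).\tag{2}
$$

The vector $-\nabla f$ is still a descent direction for $F$. At a critical point, however, the Hessian of $F$ is $e^{-2TH}H$. Its positive eigenvalues are at most $1/T$, while its negative eigenvalues are no larger than the corresponding ones of $H$. For large $T$, the noise therefore lowers $F$ at a saddle and barely raises it at a minimum. Lemma 2 makes this precise. The flow appears only in the analysis, and the algorithm remains (1).

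## 4. Theoretical Analysis

### 4.1 Strict saddle avoidance

**Definition 1.** A point $x$ is a *strict saddle* if $\nabla f(x)=0$ and $\lambda(x)>0$. It is an $(\epsilon_g,\epsilon_h)$-*second-order stationary point* (SOSP) if $\|\nabla f(x)\|\le\epsilon_g$ and $\lambda(x)\le\epsilon_h$.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz and bounded in norm by $G$, the Hessian is $\rho$-Lipschitz, and $\Delta=f(x_0)-\inf f$ is finite.

These conditions are part of [2, Assumption 1]. We take $L,\rho>0$ and use the operator norm for matrices.

**Assumption 2.** For all $x$, we have $\mathbb E\,U(x,n)=\nabla h_\sigma(x)$.

This is [2, Assumption 2]. It turns (1) into $x_{k+1}=x_k-\gamma_k(\nabla f(x_k)+w_k)$, where $w_k=w(x_k,n_k)$.

**Assumption 3.** There are $\nu,\kappa>0$ such that $\mathbb E\|w(x,n)\|^3\le\nu^3$ for all $x$, and such that, whenever $\lambda(x)>0$, some unit vector $v$ satisfies

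$$
H(x)v=-\lambda(x)v,\qquad \mathbb E\big(v^\top w(x,n)\big)^2\ge\kappa .
$$

Assumption 3 of [2] requires $\|U\|\le B$ almost surely and $\operatorname{Var}(v^\top\mathsf D(x+\sigma n))\ge c$. It implies ours with $\nu=2B$ and $\kappa=c/\sigma^4$.

The relaxation matters. If a single $B$ worked for all $x$, then for each $x$ almost every value of $\mathsf D$ would lie within $\sigma^2B$ of $x$. This is impossible for two distant points $x$. In contrast, our assumption holds for the MMSE denoiser whenever $\log p$ is Lipschitz, since $w$ then equals $-n/\sigma$ plus a uniformly bounded term.

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(a) For all $\epsilon_g,\epsilon_h>0$ and $\delta\in(0,1)$, there is $\bar\gamma>0$ such that, for every constant step $\gamma\le\bar\gamma$ and all sufficiently large $K$,*

$$
\frac1K\sum_{k<K}\mathbb P\big(x_k\text{ is not an }(\epsilon_g,\epsilon_h)\text{-SOSP}\big)\le\delta .
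$$

*(b) If $\gamma_k\to0$ and $\sum_k\gamma_k^2=\infty$, then, with probability one, the iterates do not converge to a strict saddle.*

Appendix A gives the proof. In [2], avoidance is made precise as obtaining an $(\epsilon,\sqrt\rho\,\epsilon)$-SOSP with probability at least $1-\delta$ in the sense of [3], where the output is a randomly selected iterate. Part (a) gives this guarantee for a uniformly selected iterate, and hence also for some deterministic index $k<K$. It therefore contains [2, Theorem 1]. Part (b) also covers saddles with arbitrarily weak negative curvature.

### 4.2 Iteration complexity

The constants in Theorem 1 have no explicit dependence on the dimension, but they grow exponentially with $LT$. A polynomial bound is available with a two-level schedule of the kind used in [3].

**Theorem 2.** *Suppose Assumptions 1–3 hold, except that $\nabla f$ may be unbounded. Given $\epsilon_g>0$, $\epsilon_h\in(0,L]$ and $\delta\in(0,1)$, put*

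$$
\mu=\frac{\kappa^2}{2\nu^3},\qquad \theta=\min\Big\{\epsilon_g^2,\frac{\mu\epsilon_h^2}{4\rho}\Big\},\qquad r=\min\Big\{\frac1L,\frac{\delta\theta}{4L\nu^2}\Big\}.
$$

*Choose positive integers $m$ and $N$ with*

$$
\sqrt m\ge\frac{8}{r\epsilon_h}\log\Big(e+\frac{\epsilon_h}{\rho\mu r}\Big),\qquad N\ge\frac{4\Delta}{\delta\theta r}.
$$

*Take $\gamma_k=r$ if $m$ divides $k$, and $\gamma_k=r/\sqrt m$ otherwise. Then a uniformly selected point among $x_0,x_m,\dots,x_{(N-1)m}$ is an $(\epsilon_g,\epsilon_h)$-SOSP with probability at least $1-\delta$.*

Appendix B gives the proof. For $(\epsilon_g,\epsilon_h)=(\epsilon,\sqrt\rho\,\epsilon)$, the smallest admissible choices give $Nm=O\big(\delta^{-4}\epsilon^{-10}\log^2\frac1{\delta\epsilon}\big)$ iterations. This matches the dependence on $\epsilon$ and $\delta$ in [3, Theorem 2].

## 5. Conclusion

Saddle avoidance for SGPnP follows from the same summation argument as first-order stationarity, once progress is measured by $f\circ\varphi_T$. The proof uses the denoiser only through Assumptions 2 and 3. It therefore applies to any stochastic gradient method with the same smoothness and noise bounds.

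## Appendix A. Detailed Proof of Theorem 1

Fix $T>0$ and define $F$ by (2). The letter $C$ and the notation $O(\cdot)$ refer to positive constants that depend only on $L,\rho,G,\nu,T$. The value of $C$ may change between lines.

**Lemma 1.** *We have $\nabla F=M\nabla f$, where $M(x)$ is symmetric, $M(x)\succeq e^{-2LT}I$, and*

$$
\|M(x+u)-M(x)\|\le C\|u\|,\qquad \|M(x)-e^{-2TH(x)}\|\le C\|\nabla f(x)\|.
$$

*Proof.* Since $\nabla f$ is $C^1$ and Lipschitz, the flow exists for all time and is $C^1$. Its Jacobian $J_t$ at $x$ solves

$$
\dot J_t=-S_tJ_t,\qquad J_0=I,\qquad S_t=H(\varphi_t(x)).
$$

As $\|S_t\|\le L$, the singular values of $J_t$ lie in $[e^{-Lt},e^{Lt}]$. The vector $\nabla f(\varphi_t(x))$ solves the same linear equation, so it equals $J_t\nabla f(x)$. The chain rule gives $\nabla F(x)=J_T^\top J_T\nabla f(x)$, and we set $M(x)=J_T^\top J_T$.

Let $\tilde J_t$ solve the equation with another coefficient $\tilde S_t$ of norm at most $L$. Variation of constants gives $\|J_T-\tilde J_T\|\le Te^{LT}\sup_{t\le T}\|S_t-\tilde S_t\|$. Hence

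$$
\|J_T^\top J_T-\tilde J_T^\top\tilde J_T\|\le 2Te^{2LT}\sup_{t\le T}\|S_t-\tilde S_t\|.
$$

For the first estimate, take $\tilde S_t=H(\varphi_t(x+u))$. The supremum is then at most $\rho e^{LT}\|u\|$.

For the second, take $\tilde S_t=H(x)$, so that $\tilde J_T=e^{-TH(x)}$. The supremum is then at most

$$
\rho\sup_{t\le T}\|\varphi_t(x)-x\|\le\rho\int_0^T\|J_t\nabla f(x)\|\,dt\le\rho Te^{LT}\|\nabla f(x)\|.\qquad\square
$$

**Lemma 2.** *Let $R(x)=\|\nabla f(x)\|+\kappa\lambda(x)$. For every $x$ and every $\gamma>0$,*

$$
\mathbb E\,F\big(x-\gamma(\nabla f(x)+w(x,n))\big)\le F(x)-\frac{\gamma^2}{2}\Big(R(x)-\frac{\nu^2}{T}-C\gamma\Big).\tag{3}
$$

*Proof.* Write $a=\nabla f(x)$, $H=H(x)$, $\lambda=\lambda(x)$, $w=w(x,n)$ and $Q=e^{-2TH}H$.

By Lemma 1, $M(x+u)=e^{-2TH}+O(\|a\|+\|u\|)$. The vector $\nabla f(x+u)-a$ has norm at most $L\|u\|$ and equals $Hu+O(\|u\|^2)$. Thus, for all $u$,

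$$
\begin{aligned}
\nabla F(x+u)-\nabla F(x)&=M(x+u)\big(\nabla f(x+u)-a\big)+\big(M(x+u)-M(x)\big)a\\
&=Qu+O\big(\|a\|\|u\|+\|u\|^2\big).
\end{aligned}
$$

Integrating along the segment from $x$ to $x+u$ gives

$$
F(x+u)\le F(x)+a^\top M(x)u+\tfrac12u^\top Qu+C\big(\|a\|\|u\|^2+\|u\|^3\big).\tag{4}
$$

An eigenvector of $H$ with eigenvalue $s$ is an eigenvector of $Q$ with eigenvalue $se^{-2Ts}$. This number is at most $1/T$, and it is at most $s$ when $s<0$. With $v$ from Assumption 3 (or $v=0$ if $\lambda=0$), it follows that $Q\preceq I/T-\lambda vv^\top$. Therefore

$$
\mathbb E[w^\top Qw]\le\frac{\nu^2}{T}-\kappa\lambda,\qquad a^\top Qa\le\frac GT\|a\|.
$$

Now put $u=-\gamma(a+w)$ in (4) and take expectations. Since $\mathbb Ew=0$ and $\mathbb E\|u\|^j\le\gamma^j(G+\nu)^j$ for $j=2,3$,

$$
\mathbb EF(x+u)-F(x)\le-\gamma e^{-2LT}\|a\|^2+\frac{\gamma^2}{2}\Big(\frac{\nu^2}{T}-\kappa\lambda\Big)+C\gamma^2\|a\|+C\gamma^3 .
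$$

Young's inequality gives

$$
\big(C+\tfrac12\big)\gamma^2\|a\|\le\gamma e^{-2LT}\|a\|^2+\tfrac14\big(C+\tfrac12\big)^2e^{2LT}\gamma^3 .
$$

Combining the last two displays yields (3). $\square$

**Proof of Theorem 1.** Apply (3) conditionally on $x_k$, take expectations, and sum over $k<K$. Since $\inf f\le F\le f$,

$$
\sum_{k<K}\gamma_k^2\,\mathbb ER(x_k)\le2\Delta+\sum_{k<K}\gamma_k^2\Big(\frac{\nu^2}{T}+C\gamma_k\Big).\tag{5}
$$

(a) Let $\eta=\min\{\epsilon_g,\kappa\epsilon_h\}$, so that $R(x)>\eta$ whenever $x$ is not an $(\epsilon_g,\epsilon_h)$-SOSP. Choose, in this order,

$$
T=\frac{3\nu^2}{\delta\eta},\qquad \gamma\le\bar\gamma=\frac{\delta\eta}{3C},\qquad K>\frac{6\Delta}{\delta\eta\gamma^2}.
$$

Then (5) gives $\frac1K\sum_{k<K}\mathbb ER(x_k)\le\delta\eta$, and Markov's inequality proves the claim.

(b) Divide (5) by $\sum_{k<K}\gamma_k^2$ and let $K\to\infty$. This shows that $\liminf_k\mathbb ER(x_k)\le\nu^2/T$. The iterates do not depend on $T$, so this lower limit is zero. By Fatou's lemma, $\liminf_kR(x_k)=0$ almost surely. Since $R$ is continuous and positive at every strict saddle, no such trajectory converges to a strict saddle. $\square$

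## Appendix B. Detailed Proof of Theorem 2

Write $\gamma=r/\sqrt m$. Every step is at most $1/L$, and the squares of the steps in one period sum to at most $2r^2$. For a run started at $x$, let

$$
\mathcal E(x)=\sum_{k<m}\gamma_k\,\mathbb E\|\nabla f(x_k)\|^2 .
$$

**Lemma 3.** *If $\mathcal E(x)\le\theta r$, then $x$ is an $(\epsilon_g,\epsilon_h)$-SOSP.*

*Proof.* The term $k=0$ gives $\|\nabla f(x)\|^2\le\theta\le\epsilon_g^2$. Suppose, for a contradiction, that $\lambda=\lambda(x)>\epsilon_h$. For $1\le k\le m$, define

$$
y_k=x-x_k=\sum_{j<k}\gamma_j\big(\nabla f(x_j)+w_j\big),\qquad b_k=\mu r\big(1+\gamma\epsilon_h/2\big)^{k-1}.
$$

Apply Cauchy–Schwarz to the gradient terms and orthogonality to the martingale differences $w_j$. Using $r\le1/L\le1/\epsilon_h$ and $4\nu^2r\le\theta/L$, we get

$$
\mathbb E\|y_k\|^2\le2\big(r+(k-1)\gamma\big)\theta r+4\nu^2r^2\le\frac{4\theta r}{\epsilon_h}\Big(1+(k-1)\frac{\gamma\epsilon_h}{2}\Big)\le\frac{\epsilon_h}{\rho}\,b_k.\tag{6}
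$$

Take $v$ from Assumption 3 at $x$, and set

$$
Z=v^\top w_0,\qquad \xi=\mathbf 1_{\{Z>0\}}-\mathbb P(Z>0),\qquad c_k=\mathbb E[\xi\,v^\top y_k].
$$

Then $|\xi|\le1$ and $\mathbb E\xi=\mathbb EZ=0$. Since $\kappa^2\le(\mathbb EZ^2)^2\le\mathbb E|Z|\,\mathbb E|Z|^3$, we have $c_1=\frac r2\mathbb E|Z|\ge b_1$.

By Taylor's theorem, $v^\top\nabla f(x_k)$ differs from $v^\top\nabla f(x)+\lambda v^\top y_k$ by at most $\frac\rho2\|y_k\|^2$. Also, $\mathbb E[\xi\,\nabla f(x)]=0$, and $\mathbb E[\xi w_k]=0$ for $k\ge1$. Hence, for $1\le k<m$,

$$
c_{k+1}\ge(1+\gamma\lambda)c_k-\frac{\gamma\rho}{2}\mathbb E\|y_k\|^2\ge(1+\gamma\lambda)c_k-\frac{\gamma\epsilon_h}{2}b_k .
$$

Induction gives $c_k\ge b_k$. By (6), $b_m^2\le c_m^2\le\mathbb E\|y_m\|^2\le\epsilon_hb_m/\rho$, so $b_m\le\epsilon_h/\rho$.

On the other hand, $m-1\ge m/2$, and $\log(1+t)\ge t/2$ on $[0,1]$. The choice of $m$ therefore gives $b_m\ge\mu r\exp(\sqrt m\,r\epsilon_h/8)>\epsilon_h/\rho$, a contradiction. $\square$

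**Proof of Theorem 2.** For $\gamma_k\le1/L$, the Lipschitz bound on $\nabla f$ gives

$$
\mathbb Ef(x_{k+1})\le\mathbb Ef(x_k)-\frac{\gamma_k}{2}\mathbb E\|\nabla f(x_k)\|^2+\frac{L\nu^2\gamma_k^2}{2}.
$$

Summing over $N$ periods and using the Markov property,

$$
\frac1N\sum_{i<N}\mathbb E\,\mathcal E(x_{im})\le\frac{2\Delta}{N}+2L\nu^2r^2\le\delta\theta r .
$$

Markov's inequality and Lemma 3 complete the proof. $\square$

## Appendix C. Prior Work and Distinction of This Proof

The closest work is [3], on which [2] relies. Table 1 compares that route with Appendix A.

*Table 1. Two proofs of saddle avoidance for SGPnP.*

| | Proof through [2, 3] | Appendix A |
|---|---|---|
| Measure of progress | $f$ | $f\circ\varphi_T$ |
| Iterations analyzed together | An entire escape window | One |
| Cases | Separate gradient and curvature regimes | One inequality at all points |
| Use of negative curvature | A power iteration that must dominate three other terms | An eigenvalue bound for $e^{-2TH}H$ |
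| Step sizes | Two coupled scales | Any small constant |
| Noise | Bounded | Bounded third moment |
| Rate | Polynomial | Not polynomial (see Theorem 2) |

Avoidance with constant steps is known under other hypotheses. Fort and Pagès [11] studied it through the small-step limits of invariant distributions. Vlaski and Sayed [9] compare the iterates with a linearized recursion. They assume a fourth-moment bound, a Hölder continuous noise covariance, and noise on the whole negative eigenspace.

Almost sure nonconvergence to unstable points goes back to Pemantle [12], whose noise condition is a lower bound on $\mathbb E\max\{0,v^\top w\}$ in every direction $v$. Lemma 3 uses such a bound in one direction. Qiu et al. [13] recently obtained almost sure avoidance without such a condition, assuming a random initial point and invertible update maps.

Composing a test function with the gradient flow is a familiar device in weak error expansions for stochastic gradient descent [14]. Writing the descent inequality for a surrogate objective is also familiar, notably with the Moreau envelope [15]. We are not aware of an earlier use of $f\circ\varphi_T$ to obtain a second-order inequality such as (3).

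Appendix B is closer to existing proofs. Its schedule and its argument by contradiction come from [3], and (6) is an instance of the "improve or localize" principle of [16]. The simplification there is to correlate the displacement with the centered indicator $\xi$. This removes the initial gradient and all later noise at once, leaving a scalar recursion.
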